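# The Label Complexity of Conditional QA-Calibration on Rotated kd-Trees with Gaussian Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Manggala et al. (2025) calibrate language model confidence scores simultaneously on all $2^d$ cells of a depth-$d$ kd-tree, using order $d2^d$ labels. We determine how far this cost can be lowered if the tree may be rotated. Suppose that the $M$-dimensional embeddings are standard Gaussian, that $d=o(M)$, and that correctness depends on the question-and-answer pair in an arbitrary way. For fixed accuracy and failure probability, the optimal number of labels satisfies

$$\log N=\Big(\frac{2}{\pi^2}+o(1)\Big)\frac{d^2}{M}+O(\log M).$$

The lower bound holds even if the rotation is chosen after seeing the labels. The upper bound uses a uniformly random rotation and a computationally inefficient estimator. An explicit estimator loses a factor $O(\log(M/d))$ in the leading term. For a rotation fixed in advance, order $2^d$ labels remain necessary.

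## 1 Introduction

A user of a question-and-answering (QA) system needs confidence scores that are reliable on questions like their own. Manggala et al. (2025) formalize this as *QA-calibration*. They embed each QA pair, partition the embeddings with a kd-tree, and require calibration inside each cell. Their main guarantee (Theorem 3.1 there) is *conditional*: with high probability, every reported score is accurate in every cell.

This guarantee needs labels in every cell, so its cost doubles with each level of the tree. To cope with sparse cells, they share information through a hierarchical logistic model, at the price of a misspecification term. It is natural to ask whether information can be shared without any model for correctness.

For a fixed tree it cannot, since the language model might behave exceptionally on a single cell. That obstruction requires the exceptional region to line up with the axes of the tree, and a random rotation prevents this. Some difficulty remains, because among $2^d$ cells there is always one that leans towards any given direction. For Gaussian embeddings, we show that this leaning determines the leading exponent of the cost.

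**Our Contributions:** The following results assume standard Gaussian embeddings, depth $d=o(M)$, and fixed accuracy and failure probability.

1. We find the optimal label exponent $2d^2/(\pi^2M)$, up to a factor $1+o(1)$ and an additive $O(\log M)$ (Theorem 1). Polynomially many labels therefore suffice exactly when $d=O(\sqrt{M\log M})$. At depth $\sqrt{M\log M}$, every cell can be calibrated although almost no cell contains a label.

2. We give two posthoc schemes. *Pooled QA binning* is explicit and has exponent $O\big((d^2/M)\log(M/d)+\log M\big)$. *Tilted QA binning* is inefficient and attains the optimal exponent. Both can retain any fixed number of bins of the elicited score.

3. We prove a structure theorem (Theorem 2). If a family of cells contains a cell of a random tree with constant probability, then some mixture of its members is close to a shifted Gaussian times a low-degree polynomial. The sharp upper bound rests on this theorem.

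## 2 Defining the Label Complexity of QA-calibration

### 2.1 Notation

A QA pair has an embedding $X\in\mathbb R^M$, an elicited confidence $H\in[0,1]$, and a correctness label $Y\in\{0,1\}$. Let $\gamma=N(0,I_M)$. Let $\mathcal P_M$ be the class of all distributions $P$ of $(X,H,Y)$ with $X\sim\gamma$. Nothing is assumed about $(H,Y)$ given $X$. We write

$$\eta(x)=\mathbb E[Y\mid X=x],\qquad \theta=d/M,\qquad \Delta=d^2/M.$$

### 2.2 Rotated kd-trees

A *frame* is a $d\times M$ matrix $R$ with orthonormal rows, and $\mu$ is the Haar measure on frames. The kd-tree with orientation $R$ splits at level $i$ on $(Rx)_i$, at its conditional median. Under $\gamma$ all these medians are zero, so the partition is

$$\beta_R(x)=\operatorname{sign}(Rx)\in\{\pm1\}^d.$$

Taking coordinate vectors as rows gives the population version of the tree of Manggala et al. Write $O_R=\{x:Rx\ge0\}$ and $sR=\operatorname{diag}(s)R$. Up to null sets, the cells are the $2^d$ sets $O_{sR}$.

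For a finite-valued score $g=g(X,H)$, the QA maximum calibration error is

$$\operatorname{MCE}(g;R)=\max_{s,r}\big|\mathbb E[Y\mid g=r,\ \beta_R(X)=s]-r\big|,$$

where the maximum is over pairs $(s,r)$ of positive probability.

**Definition (Label complexity).** A scheme maps $N$ i.i.d. labeled samples and private randomness to a pair $(R,g)$. It is $(\epsilon,\alpha)$-*conditionally QA calibrated* if $\Pr(\operatorname{MCE}(g;R)\le\epsilon)\ge1-\alpha$ for every $P\in\mathcal P_M$. Let $N^*(M,d)$ be the least $N\ge1$ for which such a scheme exists.

The probability includes the choice of $R$, so $P$ is fixed before the tree is drawn.

**Example.** Fix a unit vector $v$ and draw $R\sim\mu$. On the cell $s=\operatorname{sign}(Rv)$, the mean of $\langle v,X\rangle$ is $\sqrt{2/\pi}\,\|Rv\|_1\approx\frac2\pi\sqrt\Delta$. For large $\Delta$, this cell lies almost entirely inside a halfspace of mass about $e^{-2\Delta/\pi^2}$. To calibrate the cell, a scheme has to see a label in that halfspace.

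## 3 Achieving QA-calibration with Fewer Labels than Cells

Both schemes estimate the mean of a binary variable in all cells at once. We first explain how such estimates yield calibrated scores.

Fix a partition of $[0,1]$ into intervals $I_1,\dots,I_B$, and a threshold $0<w\le1/(2B)$. For each cell $s$, estimate the $2B$ numbers $\Pr(H\in I_\ell,\,Y=y\mid\beta_R(X)=s)$ by values in $[0,1]$. Within the cell, merge every bin of estimated mass below $w$ into the bin of largest estimated mass. Let $g$ be the estimated fraction of correct answers in each resulting bin.

**Lemma 1.** *Let $\epsilon\le1$. If all estimates have error at most $\epsilon w/(4B)$, then $\operatorname{MCE}(g;R)\le\epsilon$. Moreover, two bins that each have mass at least $2w$ in a cell are never merged there.*

It therefore suffices to estimate $\mathbb E[Y\mid\beta_R(X)=s]$ for a generic binary variable $Y$.

### 3.1 Approach 1: Pooled QA binning

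For $A\subseteq[d]$, let $\chi_A(s)=\prod_{i\in A}s_i$. Draw $R\sim\mu$, choose a degree $k$, and estimate the mean of cell $s$ by

$$\sum_{|A|<k}\chi_A(s)\cdot\frac1N\sum_{i=1}^NY_i\,\chi_A(\beta_R(X_i)),$$

clipped to $[0,1]$. For $k=d+1$, this uses only the labels in the cell, as QA binning does. Smaller $k$ shares labels between cells.

**Proposition 1.** *Let $P\in\mathcal P_M$, $d\le M$, $\epsilon,\alpha\in(0,1)$, and $L=\sum_{j<k}\binom dj$. Suppose that*

$$k\ge\max\Big\{4e\Delta,\ \log_2\frac8{\epsilon\alpha}\Big\},\qquad N\ge\frac{11L}{\epsilon^2}\log\frac{2^{d+2}}\alpha .$$

*Then, with probability at least $1-\alpha$, all $2^d$ estimates have error at most $\epsilon$.*

For fixed $\epsilon,\alpha$ and $d=o(M)$, this gives $\log N=O(\Delta\log(M/d)+\log M)$.

### 3.2 Approach 2: Tilted QA binning

Approach 1 pays an extra logarithm because it needs degree of order $\Delta$. Our second scheme first recenters the Gaussian, after which a much smaller degree is enough.

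For $p\in L^2(\gamma)$, let $p^{=j}$ and $p^{\le k}$ be its Hermite components of degree $j$ and of degree at most $k$. Let $\mathcal F=\mathcal F(m_0,J,k,\delta)$ be the set of laws of random vectors $X'$ with the following property. For some $m$ with $|m|\le m_0$, the vector $X'-m$ has a density $p$ with respect to $\gamma$ satisfying

$$\|p\|_2^2\le J,\qquad\|p-p^{\le k}\|_2\le\delta.$$

We identify laws with their densities relative to $\gamma$. The parameters $m_0,J,k$ are supplied by Theorem 2 below. Lemma 2 in Appendix D gives a finite set $\mathcal T$ of bounded test functions that approximates $\mathcal F$ in $L^1(\gamma)$.

**Training Process.** Find $\hat\eta:\mathbb R^M\to[0,1]$ such that

$$\Big|\int T\hat\eta\,d\gamma-\frac1N\sum_iY_iT(X_i)\Big|\le2\delta\qquad\text{for all }T\in\mathcal T.\tag{1}$$

Specifically, take the first solution in a fixed countable $L^1(\gamma)$-dense list of $[0,1]$-valued functions, or $0$ if there is none. Then draw $R\sim\mu$ independently.

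**Test Process.** Estimate the mean of cell $s$ by the $\gamma$-average of $\hat\eta$ over that cell.

### 3.3 Minimax Analysis

**Theorem 1 (Sharp label exponent).** *Fix $\epsilon,\alpha\in(0,1/2)$. Let $M\to\infty$ with $1\le d=o(M)$. Then*

$$\log N^*(M,d)=\Big(\frac2{\pi^2}+o(1)\Big)\frac{d^2}M+O(\log M).$$

*Tilted QA binning attains the upper bound for any fixed $B$ and $w$. The $O(\log M)$ term may depend on $\epsilon,\alpha,B,w$.*

The lower bound makes the Example precise. It covers schemes that choose $R$ from the labels, so a uniformly random orientation is optimal to this order. The upper bound follows from the next result.

**Theorem 2 (Structure of families of cells).** *Fix $\alpha,\delta\in(0,1)$, and let $\sqrt M\le d=o(M)$. There are parameters*

$$m_0=\Big(\frac2\pi+o(1)\Big)\sqrt\Delta,\qquad k,\ \log J=O(1+\theta^{1/10}\Delta)$$

*such that the following holds for large $M$. Let $\mathcal C$ be a Borel set of frames with*

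$$\mu\{R:\ sR\in\mathcal C\text{ for some }s\}\ge\alpha.$$

*Then there is a probability measure $\nu$ on $\mathcal C$ such that $\int\gamma(\cdot\mid O_R)\,d\nu(R)$ is within $L^1$ distance $\delta$ of a member of $\mathcal F(m_0,J,k,\delta)$.*

To apply it, let $\mathcal C$ describe the cells on which $\hat\eta$ underestimates $\eta$. Every mixture of these cells exposes the error. If a random tree often contains such a cell, then one of the mixtures is simple enough to have been tested in (1).

The last result shows that neither the randomness of the tree nor a restriction on the embeddings can be dispensed with.

**Proposition 2.** *Let $\epsilon,\alpha<1/2$. Conditional QA-calibration requires $N\ge(1-2\alpha)2^d$ in each of these settings:*

*(a) $P$ ranges over $\mathcal P_M$, and the orientation is fixed in advance;*

*(b) the orientation is Haar distributed, the tree splits at medians, and the embedding distribution is unrestricted.*

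## 4 Related Work

**Group Notions of Calibration.** The closest work is Manggala et al. (2025), which applies the histogram binning guarantee of Gupta and Ramdas (2021) to each cell. Proposition 2(a) shows that its dependence on the number of cells is optimal for a fixed tree, up to a logarithm. Collina et al. (2026) determine the sample complexity of multicalibration with errors weighted by group mass. That metric gives almost no weight to a cell of mass $2^{-d}$, whereas we control each cell's conditional error. Li and Yang (2026) obtain minimax rates for pooling labels across groups, assuming that the groups' monotone recalibration maps are close to a common one. We make no assumption on correctness and use the randomness of the groups instead.

**Techniques.** Randomly oriented kd-trees were studied by Vempala (2012). Approach 1 is the low-degree algorithm of Linial, Mansour and Nisan (1993), applied to the path bits of the tree. Its analysis is in the spirit of the Fourier arguments of Gavinsky et al. (2007). Step (1) is a minimum-distance estimator in the style of Yatracos (1985).

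The proof of Theorem 2 uses two known ideas. Passing to a well-behaved piece of a measure is familiar from dense-source decompositions (Göös et al., 2016) and localization (Eldan, 2020). Computing Hermite weights from two independent copies is standard in the low-degree method (Kunisky, Wein and Bandeira, 2019). To our knowledge, Theorems 1 and 2 are new.

## 5 Conclusions

For Gaussian embeddings and depth $o(M)$, a random rotation lowers the leading label exponent of conditional QA-calibration from $d\log2$ to $2d^2/(\pi^2M)$. No choice of rotation lowers it further.

**Limitations.** The upper bounds assume Gaussian embeddings and population medians. Theorem 1 is asymptotic, and we report no experiments. We do not know whether an efficient scheme attains its exponent, or what the exponent is when $d$ is proportional to $M$. Finally, the cells explain only a fraction $2d/(\pi M)$ of the variance of the embedding. The result therefore also shows that a shallow random tree imposes a much weaker requirement than its number of cells suggests.

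## Appendix A: Lower Bounds

Take $H$ independent of everything else. Let $P_0$ have $Y=0$. For a set $E$ of embeddings, let $P_E$ have $Y=\mathbf 1\{X\in E\}$. Run a scheme under both distributions with the same inputs $(X_i,H_i)$ and the same private randomness. The outputs agree except with probability at most $N\Pr(X\in E)$.

Success under $P_0$ forces $g\le\epsilon$ almost everywhere. Success under $P_E$ forces the mean of $g$ on each cell to be within $\epsilon$ of the conditional probability of $E$. A common output therefore cannot succeed in both runs if $E$ fills more than a fraction $2\epsilon$ of some cell. Let $\rho$ be the probability that the tree of the $P_0$ run has no such cell. Then

$$1\le2\alpha+N\Pr(X\in E)+\rho.\tag{2}$$

**Proof of Proposition 2.** For (a), let $E$ be one cell. For (b), let $X$ be uniform on $2^d$ distinct points, and let $E$ be one of them. Almost surely the median splits put one point in each cell. In both cases $\rho=0$ and $\Pr(X\in E)=2^{-d}$. ∎

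**Proof of the lower bound in Theorem 1.** We may assume $\Delta\ge\log M$, since otherwise the $O(\log M)$ term absorbs the claim. Fix $c\in(0,1)$, and put $t=(1-c)\frac2\pi\sqrt\Delta$. Take $E=\{x:\langle v,x\rangle>t\}$, where $v$ is a uniformly random unit vector, and average (2) over $v$.

The frame $R$ of the $P_0$ run is independent of $v$. Hence $Rv$ has the law of $(Z_1,\dots,Z_d)/|Z|$ with $Z\sim\gamma$. On the cell $\operatorname{sign}(Rv)$, the variable $\langle v,X\rangle$ has variance at most $1$ and mean

$$\sqrt{2/\pi}\,\|Rv\|_1=(1+o_{\mathbb P}(1))\tfrac2\pi\sqrt\Delta.$$

By Chebyshev's inequality, $E$ fills a fraction $1-o_{\mathbb P}(1)$ of this cell. Thus the average of $\rho$ is $o(1)$. Since $\gamma(E)\le e^{-t^2/2}$, we obtain

$$N\ge(1-2\alpha-o(1))\exp\big((1-c)^2\,2\Delta/\pi^2\big).$$

Let $c\downarrow0$. ∎

## Appendix B: Binning and Pooling

**Proof of Lemma 1.** Put $\delta'=\epsilon w/(4B)$. The largest estimated bin mass in a cell is at least $1/B-2\delta'\ge w$. Every resulting bin therefore has estimated mass at least $w$, and true mass at least $w-2B\delta'\ge w/2$.

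Let $n_0,n_1$ be the true masses of the two labels in a resulting bin, and let $\hat n_0,\hat n_1$ be their estimates. Since $g=\hat n_1/(\hat n_0+\hat n_1)$,

$$|n_1-g(n_0+n_1)|=|(1-g)(n_1-\hat n_1)-g(n_0-\hat n_0)|\le B\delta'.$$

The conditional error on the bin is thus at most $2B\delta'/w\le\epsilon$. This bound survives taking unions of bins with the same score. Finally, a bin of true mass at least $2w$ has estimated mass at least $w$, which gives the last claim. ∎

**Proof of Proposition 1.** Let $c_A=\mathbb E[Y\chi_A(\beta_R(X))\mid R]$. The mean of cell $s$ is $\sum_Ac_A\chi_A(s)$.

Extend $R$ to a Haar orthogonal matrix. The characters of its $M$ sign bits are orthonormal in $L^2(\gamma)$, and its rows are exchangeable. Bessel's inequality gives $\mathbb Ec_A^2\le1/\binom M{|A|}$. Using $\binom dj/\binom Mj\le\theta^j$,

$$\mathbb E\sum_{|A|\ge k}|c_A|\le\sum_{j=k}^d\binom dj\binom Mj^{-1/2}\le\sum_{j\ge k}\Big(\frac{e\Delta}j\Big)^{j/2}\le2^{1-k}.$$

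By Markov's inequality, the bias is at most $\epsilon/2$ in all cells, except with probability $\alpha/2$.

Given $R$, each unclipped estimate averages i.i.d. terms with absolute value and second moment at most $L$. By Bernstein's inequality, it deviates from its mean by more than $\epsilon/2$ with probability at most $2e^{-N\epsilon^2/(11L)}$. A union bound over the $2^d$ cells finishes the proof. ∎

## Appendix C: Proof of Theorem 2

We use four standard facts (Ledoux, 2001; Vershynin, 2018). Here $u$ is uniform on the unit sphere of $\mathbb R^M$, and $c>0$ is an absolute constant.

- **(F1)** If $f$ is $\ell$-Lipschitz, then $\Pr(|f(u)-\mathbb Ef(u)|>t)\le2e^{-cMt^2/\ell^2}$. A set of measure at least $1/2$ is within distance $t$ of $u$, except with probability $2e^{-cMt^2}$.
- **(F2)** $\mathbb Ee^{\langle z,u\rangle}\le e^{|z|^2/(2M)}$ for every $z$.
- **(F3)** For a unit vector $z$ and $R\sim\mu$, the vector $Rz$ has the law of $(u_1,\dots,u_d)$. Also $\mathbb Ee^{M|Rz|^2/4}\le2^{d/2}$, and $\Pr(||Rz|^2/\theta-1|>t)\le2e^{-ct^2d}$ for $0<t<1$.
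- **(F4)** If $f$ is $\ell$-Lipschitz and $G$ is standard Gaussian, then $\mathbb Ee^{f(G)-\mathbb Ef(G)}\le e^{\ell^2/2}$.

Put $\sigma=\theta^{1/4}$ and $\xi=\theta^{1/10}$. Then $\sigma=o(\xi^2)$, and $d\ge\sqrt M$ gives $\sigma d\ge M^{3/8}$. All estimates below hold for large $M$, uniformly in $\mathcal C$.

### Step 1: Choosing the mixture

Draw $R\sim\mu$ conditioned on the event in the theorem. Replace it by $sR$, where $s$ is the first sign vector with $sR\in\mathcal C$. Call the resulting law $\nu_0$.

The centroid of $O_R$ is $a_R=\sqrt{2/\pi}\,R^\top\mathbf 1$, and $|a_R|\le\sqrt d$. Let $v\in\mathbb R^M$ maximize

$$\log\mathbb E_{\nu_0}e^{\langle v,a_R\rangle}-\tfrac\sigma2|v|^2.$$

A maximizer exists because the first term grows at most linearly. Define

$$d\nu\propto e^{\langle v,a_R\rangle}d\nu_0,\qquad m=\mathbb E_\nu a_R.$$

Stationarity gives $m=\sigma v$. Comparing the objective at $v+z$ and at $v$ then gives

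$$\mathbb E_\nu e^{\langle z,a_R-m\rangle}\le e^{\sigma|z|^2/2}\qquad\text{for all }z\in\mathbb R^M.\tag{3}$$

Comparing with the objective at $0$ shows that the normalizer of $\nu$ is at least $1$. Hence $d\nu/d\nu_0\le e^{|m|\sqrt d/\sigma}$.

Set $\Gamma=\log(1/\alpha)+|m|\sqrt d/\sigma$. Call $f$ *sign-invariant* if $f(sR)=f(R)$ for all $s$. For $f\ge0$,

$$\mathbb E_\nu f\le e^\Gamma\,\mathbb E_\mu f\ \text{ if $f$ is sign-invariant},\qquad \mathbb E_\nu f\le2^de^\Gamma\,\mathbb E_\mu f\ \text{ in general}.\tag{4}$$

The second inequality follows by applying the first to $\sum_sf(sR)$.

We now bound $|m|$. If $m\ne0$, let $z=m/|m|$. Then $|m|\le\sqrt{2/\pi}\,\mathbb E_\nu\|Rz\|_1$. The function $\|Rz\|_1$ is sign-invariant. Under $\mu$, it is a $\sqrt d$-Lipschitz function of a uniform unit vector, with mean $(1+o(1))\sqrt{2\Delta/\pi}$. Integrating the tail bound from (F1) and (4) gives

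$$|m|\le\Big(\frac2\pi+o(1)\Big)\sqrt\Delta+O\big(\sqrt{\theta(\Gamma+1)}\big).$$

Since $\theta\Gamma=O(\theta)+\sigma|m|\sqrt\Delta$, the ratio $x=|m|/\sqrt\Delta$ satisfies $x\le2/\pi+o(1)+O(\sqrt{\sigma x})$. Therefore

$$|m|\le m_0=\Big(\frac2\pi+o(1)\Big)\sqrt\Delta\le\sqrt\Delta,\qquad\Gamma\le2\sigma d.\tag{5}$$

### Step 2: A formula for the Hermite weights

Let $W$ consist of $d$ independent half-normal variables, conditioned on $||W|^2-d|\le\xi d$. This event has probability $1-o(1)$. For independent $R\sim\nu$, $W$, and $Z\sim\gamma$, put

$$X'=R^\top W+(I-R^\top R)Z.$$

Without the conditioning on $W$, the law of $X'$ would be the mixture in the theorem. The two laws are thus at $L^1$ distance $o(1)$, and it remains to show that the law of $X'$ belongs to $\mathcal F$.

Let $p_R$ be the density of $X'-m$ given $R$, and let $p=\mathbb E_\nu p_R$. Given $R$, the density of $X'$ is at most $2^{d+1}$. Consequently,

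$$\|p_R\|_2^2\le4^{d+1}e^{|m|^2}\le e^{2d}.\tag{6}$$

Take an independent $G\sim N(0,I_d)$, and define

$$b=R^\top W-m,\qquad\zeta=b+iR^\top G.$$

By (5), $|b|^2=(1+O(\xi))d$ always. A dot between complex vectors will denote the bilinear product. For real $z$,

$$\mathbb E\big[e^{\langle z,X'-m\rangle-|z|^2/2}\mid R\big]=\mathbb E\big[e^{\langle z,b\rangle-|Rz|^2/2}\mid R\big]=\mathbb E[e^{z\cdot\zeta}\mid R].$$

Comparing Taylor coefficients gives $\mathbb E[\mathrm{He}_\kappa(X'-m)\mid R]=\mathbb E[\zeta^\kappa\mid R]$ for every multi-index $\kappa$.

Let $(R',W',G')$ be an independent copy of $(R,W,G)$, with corresponding $b'$ and $\zeta'$. By the multinomial theorem,

$$w_j:=\langle p_R^{=j},p_{R'}^{=j}\rangle=\frac1{j!}\,\mathbb E[(\zeta\cdot\zeta')^j\mid R,R'],\qquad\|p^{=j}\|_2^2=\mathbb Ew_j.\tag{7}$$

### Step 3: Removing nearly aligned frames

Let $\Sigma=RR'^\top$ and $\mathcal E_0=\{\|\Sigma\|_{\rm op}\le\sigma\}$. This event is sign-invariant in each frame.

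Take a $1/4$-net of the unit sphere of $\mathbb R^d$ with at most $9^d$ points. The norm $\|\Sigma\|_{\rm op}$ is at most twice the maximum of $x^\top\Sigma y$ over pairs of net points. By (F2) and (4),

$$\Pr(\mathcal E_0^c)\le e^{2\Gamma}81^de^{-M\sigma^2/8}\le e^{-4d},$$

because $M\sigma^2=d/\sqrt\theta$. Together with (6) and Cauchy–Schwarz, this gives

$$\sum_j|\mathbb E[w_j;\mathcal E_0^c]|\le e^{-2d}.\tag{8}$$

Write $\omega=W+iG$, so that $\zeta=R^\top\omega-m$. Since $|m|\le\sigma\sqrt d$, on $\mathcal E_0$ we have

$$|\zeta\cdot\zeta'|\le\sigma(|\omega|+\sqrt d)(|\omega'|+\sqrt d)\le\sigma(6d+|G|^2+|G'|^2).$$

It follows that

$$\mathbb E[e^{4|\zeta\cdot\zeta'|};\mathcal E_0]\le e^{O(\sigma d)},\qquad|\mathbb E[w_j;\mathcal E_0]|\le4^{-j}e^{O(\sigma d)}.\tag{9}$$

We may therefore define

$$S=\sum_j2^j\,\mathbb E[w_j;\mathcal E_0]=\mathbb E[e^{2\zeta\cdot\zeta'};\mathcal E_0].$$

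Equations (7)–(9) yield

$$\sum_{j\le d}2^j\|p^{=j}\|_2^2\le S+o(1),\qquad\sum_{j>d}\|p^{=j}\|_2^2=o(1).\tag{10}$$

The next two steps show that $S\le e^{O(1+\xi\Delta)}$.

### Step 4: Integrating out the imaginary parts

Expand

$$\zeta\cdot\zeta'=b\cdot b'+iG\cdot Rb'+iG'\cdot R'b-G^\top\Sigma G'.$$

On $\mathcal E_0$, integrate first over $G'$ and then over $G$. With $y=Rb'-2\Sigma R'b$, the result is

$$\mathbb E_{G,G'}e^{2\zeta\cdot\zeta'}=\frac{\exp\big(2b\cdot b'-2|R'b|^2-2y^\top(I-4\Sigma\Sigma^\top)^{-1}y\big)}{\det(I-4\Sigma\Sigma^\top)^{1/2}}.$$

This is positive and at most

$$\exp\Big(2b\cdot b'-2|R'b|^2-2|y|^2+\frac{2\|\Sigma\|_F^2}{1-4\sigma^2}\Big).\tag{11}$$

Let $\mathcal E_1$ be the event that all of the following $d+2$ ratios lie in $[1-\xi,1+\xi]$, where $R_1,\dots,R_d$ are the rows of $R$:

$$\frac{|R'b|^2}{\theta|b|^2},\qquad\frac{|Rb'|^2}{\theta|b'|^2},\qquad\frac{|R'R_i^\top|^2}\theta\quad(i\le d).$$

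Each ratio applies one frame to an independent vector and is sign-invariant in that frame. By (F3), (4) and (5),

$$\Pr(\mathcal E_1^c)\le2(d+2)e^{\Gamma-c\xi^2d}\le e^{-c\xi^2d/2}.$$

Since $\sigma=o(\xi^2)$, Cauchy–Schwarz and (9) show that $\mathcal E_0\setminus\mathcal E_1$ contributes $o(1)$ to $S$.

On $\mathcal E_0\cap\mathcal E_1$, each of $|R'b|^2$, $|y|^2$ and $\|\Sigma\|_F^2$ equals $(1+O(\xi))\Delta$. Hence (11) gives

$$S\le e^{-2\Delta+O(\xi\Delta)}\,\mathbb Ee^{2b\cdot b'}+o(1).\tag{12}$$

### Step 5: Bounding the overlap

Let $\Lambda(z)=\log\mathbb Ee^{\langle z,b\rangle}$. This function is convex, $\Lambda(0)=0$, and $\mathbb Ee^{2b\cdot b'}=\mathbb Ee^{\Lambda(2b')}$. We will write $b'$ as a vector in a typical direction plus a short vector, and bound $\Lambda$ on each.

*Short vectors.* We claim that

$$\Lambda(z)\le2\sigma|z|^2+1\qquad\text{if }|z|^2\le M/8.\tag{13}$$

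Write $b=(a_R-m)+R^\top(W-\sqrt{2/\pi}\,\mathbf 1)$. Cauchy–Schwarz, (3) and (F4) give

$$e^{2\Lambda(z)}\le e^{2\sigma|z|^2}\cdot2\,\mathbb E_\nu e^{2|Rz|^2},$$

where the factor $2$ accounts for the conditioning of $W$. For $z\neq0$, apply Jensen's inequality with exponent $q=M/(8|z|^2)\ge1$, followed by (4) and (F3):

$$\mathbb E_\nu e^{2|Rz|^2}\le(e^\Gamma2^{d/2})^{1/q}\le e^{8\theta|z|^2}.$$

As $\theta=o(\sigma)$, this proves (13).

*Typical directions.* Let $r=2\sqrt{(1+\xi)d}/(1-\xi)$. By (F2), for a uniform unit vector $u$,

$$\mathbb E_ue^{\Lambda(ru)}\le\mathbb Ee^{r^2|b|^2/(2M)}\le e^{2\Delta+O(\xi\Delta)}.$$

By Markov's inequality, there is a closed set $\mathcal G$ of unit vectors, of measure at least $1/2$, such that

$$\Lambda(tu)\le2\Delta+O(\xi\Delta)+\log2\qquad(u\in\mathcal G,\ 0\le t\le r).\tag{14}$$

Here convexity extends the bound from $t=r$ to smaller $t$.

*Combining the bounds.* Under $\mu$, the direction $R'^\top W'/|W'|$ would be uniform. Apply (F1) and the second inequality in (4). For a large absolute constant $C$, this direction is within $C\sqrt\theta$ of $\mathcal G$, except with probability $e^{-6d}$. The exceptional event contributes $o(1)$ to $\mathbb Ee^{2b\cdot b'}$, because $2b\cdot b'\le3d$ always.

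Outside that event, $b'=|W'|u+z$ with $u\in\mathcal G$ and

$$|z|\le C\sqrt\theta\,|W'|+|m|=O(\sqrt\Delta).$$

In particular, $|2z/\xi|^2=o(M)$. Convexity, (13) and (14) now give

$$\Lambda(2b')\le(1-\xi)\Lambda\Big(\frac{2|W'|u}{1-\xi}\Big)+\xi\Lambda\Big(\frac{2z}\xi\Big)\le2\Delta+O\Big(1+\xi\Delta+\frac{\sigma\Delta}\xi\Big).$$

Since $\sigma\le\xi^2$, we conclude that $\mathbb Ee^{2b\cdot b'}\le e^{2\Delta+O(1+\xi\Delta)}$.

### Step 6: Conclusion

The terms $2\Delta$ cancel in (12). Thus $S+1\le J$, where $J=e^{C'(1+\xi\Delta)}$ for a constant $C'$. Take $k=\lceil\log_2(2J/\delta^2)\rceil$. By (10),

$$\|p\|_2^2\le J,\qquad\|p-p^{\le k}\|_2^2\le2^{-k}J+o(1)\le\delta^2.$$

Together with (5), this places the law of $X'$ in $\mathcal F$. ∎

## Appendix D: The Upper Bound in Theorem 1

**Lemma 2.** *In the setting and with the parameters of Theorem 2, there is a finite set $\mathcal T$ of functions $T:\mathbb R^M\to[0,\tau]$ with $\int T\,d\gamma\le1$, such that every $f\in\mathcal F$ is within $8\delta$ of $\mathcal T$ in $L^1(\gamma)$. Moreover,*

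$$\log\tau\le\Big(\frac2{\pi^2}+o(1)\Big)\Delta+O(\log M),\qquad\log|\mathcal T|\le e^{o(\Delta)+O(\log M)}.$$

**Proof.** *Covering.* For a polynomial $q$ of degree at most $k$ with $\|q\|_2^2\le J$, let $\Phi_{m,q}$ be the signed measure $q\,d\gamma$ translated by $m$. For a unit vector $z$, the Hermite expansion gives

$$\|\langle z,x\rangle q-\partial_zq\|_2\le\sqrt{k+1}\,\|q\|_2.$$

Differentiating along a translation therefore shows that

$$\|\Phi_{m,q}-\Phi_{m',q'}\|_1\le\|q-q'\|_2+\sqrt{(k+1)J}\,|m-m'|.$$

Take a net of mesh $\delta$ for $q$ and a net of mesh $\delta/\sqrt{(k+1)J}$ for $m$. Every $f\in\mathcal F$ is within $3\delta$ of some $\Phi_{m,q}$ from these nets. For each net point that is used, keep one member of $\mathcal F$ within $3\delta$ of it. These representatives form a $6\delta$-cover of $\mathcal F$.

Put $L=\binom{M+k}k$. By the volume bound for nets, the logarithm of the number of representatives is $O(M(L+M))$. If $\xi\Delta\le1$, then $k=O(1)$ and $\log L=O(\log M)$. Otherwise, using $M/(\xi\Delta)=\theta^{-21/10}$,

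$$\log L=O\big(\xi\Delta\log(1/\theta)\big)=o(\Delta).$$

*Truncation.* A member of $\mathcal F$ has density

$$f(x)=p(x-m)\exp\big(|m|^2/2+\langle m,x-m\rangle\big).$$

Let $X'\sim f\,d\gamma$ and $t=2\sqrt{\log(\sqrt J/\delta)}$. Markov's inequality and Cauchy–Schwarz give, respectively,

$$\Pr\big(p(X'-m)>J/\delta\big)\le\delta,\qquad\Pr\big(\langle m,X'-m\rangle>m_0t\big)\le\sqrt J\,e^{-t^2/4}=\delta.$$

Set $\log\tau=m_0^2/2+m_0t+\log(J/\delta)$. Then $\|f-\min(f,\tau)\|_1\le2\delta$, and

$$\log\tau=\Big(\frac2{\pi^2}+o(1)\Big)\Delta+O(\sqrt\Delta).$$

The last term is absorbed because $\sqrt\Delta\le\Delta/\log M+\log M$. Let $\mathcal T$ consist of the representatives truncated at $\tau$. ∎

**Proof of the upper bound.** First suppose that $d\ge\sqrt M$. Apply Theorem 2 and Lemma 2 with fixed parameters $\alpha'$ and $\delta$, and take

$$N=\big\lceil3\tau\delta^{-2}\log(2|\mathcal T|/\alpha')\big\rceil.$$

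Then $\log N\le(2/\pi^2+o(1))\Delta+O(\log M)$.

Each variable $YT(X)$ lies in $[0,\tau]$ and has variance at most $\tau$. By Bernstein's inequality and a union bound, with probability at least $1-\alpha'$, every empirical mean in (1) is within $\delta$ of $\int T\eta\,d\gamma$. Fix such a sample.

Then (1) has a solution in the dense list. The residual $\varphi=\eta-\hat\eta$ satisfies $|\int T\varphi\,d\gamma|\le3\delta$ for all $T\in\mathcal T$. Since $|\varphi|\le1$, Lemma 2 gives

$$\Big|\int f\varphi\,d\gamma\Big|\le11\delta\qquad\text{for all }f\in\mathcal F.\tag{15}$$

Let $\mathcal C=\{R:\mathbb E_\gamma[\varphi\mid O_R]>12\delta\}$. Suppose that, with probability at least $\alpha'$, a Haar frame has some $sR\in\mathcal C$. Theorem 2 then supplies $f\in\mathcal F$ with $\int f\varphi\,d\gamma>11\delta$, contradicting (15). The same argument applies to $-\varphi$. Because $R$ is independent of the sample, all $2^d$ cell means are estimated within $12\delta$ with probability at least $1-3\alpha'$.

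If $d<\sqrt M$, apply this argument at depth $\lceil\sqrt M\rceil$ and keep the first $d$ rows of the frame. The mean of $\varphi$ on a depth-$d$ cell is an average of its means on deeper cells. The same accuracy therefore holds, with $\log N=O(\log M)$.

Finally, run the estimator with the same sample and the same $R$ on the $2B$ variables $\mathbf 1\{H\in I_\ell,\,Y=y\}$. Choose $\alpha'=\alpha/(6B)$ and $\delta=\epsilon w/(48B)$. A union bound and Lemma 1 give $(\epsilon,\alpha)$-conditional QA-calibration. ∎
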